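\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\Rf}{\mathcal R}

\title{Sharp Tail Thresholds for Uniform Ergodicity of the\\ Stereographic Bouncy Particle Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, {\L}atuszy\'nski and Roberts proved that the Stereographic Bouncy Particle Sampler is uniformly ergodic under a tail condition which, for a $d$-dimensional Student target, requires $\nu>d-\frac12$ degrees of freedom. They conjectured that the constant $\frac12$ in their condition can be replaced by $1$. We show that for centred Student targets whose scale matrix has distinct eigenvalues, $\nu>1$ suffices in every dimension $d\ge2$. This threshold is sharp, since the sampler explodes when $\nu<1$. For spherical Student targets the conjectured condition $\nu>d-1$ is necessary and sufficient. For general targets we give a criterion whose constant ranges from $\frac12$ to $1$ with the direction of the gradient. A smooth counterexample shows that the direction cannot be ignored, so the general conjecture is false.
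\end{abstract}

\noindent\emph{MSC2020:} 60J25, 65C05.\\
\emph{Keywords:} bouncy particle sampler, stereographic projection, uniform ergodicity, heavy tails, Lyapunov exponents.

\section{Introduction}

A Markov chain Monte Carlo sampler is uniformly ergodic when one burn-in period works for all initial states. A sampler moving at bounded speed in $\R^d$ cannot have this property for a target of full support, and heavy tails make its return from a distant starting point especially slow.

Yang, {\L}atuszy\'nski and Roberts \cite{YLR} addressed this by running the sampler on a sphere and mapping its output to $\R^d$ by stereographic projection. Their Metropolis algorithm is uniformly ergodic exactly when the density on the sphere is bounded. Their Stereographic Bouncy Particle Sampler (SBPS), based on \cite{BVD}, tolerates heavier tails. By \cite[Theorem 2.2]{YLR}, it is uniformly ergodic for a positive $C^1$ density $\pi$ whenever
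\begin{equation}\label{alpha}
\alpha:=\limsup_{|x|\to\infty}x\cdot\nabla\log\pi(x)+2d
\end{equation}
is smaller than $\frac12$. A Student target with $\nu$ degrees of freedom has $\alpha=d-\nu$. On the basis of a one-dimensional calculation, they conjectured that $\alpha<1$ is the best possible condition, and in particular that $\nu>d-1$ suffices \cite[Remark 2.2]{YLR}.

We study the same algorithm, with any radius and any positive constant refreshment rate, in dimension $d\ge2$. We prove four results.
\begin{enumerate}
\item SBPS is uniformly ergodic if $\alpha(1+\sin\vartheta)<1$, where $\vartheta\in[0,\pi/2]$ measures how far the gradient is from radial in the tails. This contains the condition $\alpha<\frac12$, and gives $\alpha<1$ for asymptotically radial gradients. See Theorem~\ref{general}.
\item There is a smooth positive target with $\alpha=\frac12$ for which SBPS is not uniformly ergodic. See Theorem~\ref{counter}.
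\item For isotropic targets with a monotone tail on the sphere, SBPS is uniformly ergodic if and only if the moment of order $d-1$ is finite. See Theorem~\ref{iso}.
\item For centred Student targets whose scale matrix has distinct eigenvalues, SBPS is uniformly ergodic for all $\nu>1$ and explosive for $\nu<1$. A generic linear preconditioner therefore gives uniform ergodicity for every centred Student target with a finite mean. This is our main result. See Theorem~\ref{ell}.
\end{enumerate}

To our knowledge, $d-\frac12$ has remained the best threshold for SBPS. It is also the threshold in the analysis of adaptive versions by Bell, {\L}atuszy\'nski and Roberts \cite{BLR}. Heavier tails have been reached with other algorithms. The sub-Cauchy Metropolis sampler \cite{GLRY} is uniformly ergodic for $\nu\ge1$. The contraction sampler \cite{BM} covers any $\nu>0$ if its map is chosen according to a lower bound on $\nu$. Time changes and tempered velocities are studied in \cite{BV,MN}, and quantitative bounds for projection samplers in \cite{MFY}. These results do not apply to SBPS, which in our range faces an unbounded density on the sphere.

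The proof of the main result borrows three ideas. These are bracket conditions for piecewise deterministic processes \cite{BLMZ}, an entropy argument for Lyapunov exponents going back to Furstenberg \cite{F}, and the treatment of invariant boundaries in stochastic persistence \cite{B,HN}.

\begin{example}
Let $d=100$. The theorem of \cite{YLR} covers Student targets with $\nu>99.5$. For the centred spherical target, uniform ergodicity holds exactly when $\nu>99$. If the $100$ coordinates have distinct scales, it holds for all $\nu>1$.
\end{example}

Section~\ref{sec2} defines the process and treats general targets. Sections~\ref{sec3} and~\ref{sec4} treat isotropic and elliptical targets, and Section~\ref{sec5} lists open questions. All proofs are in the supplement.

\section{Stereographic Bouncy Particle Sampler}\label{sec2}

\subsection{The process}

Throughout, $d\ge2$, $R>0$, $\lambda>0$, and $\pi$ is a positive $C^1$ density on $\R^d$. Let $N=(0,\dots,0,1)\in\Sp^d$. Under the projection $x=Rz_{1:d}/(1-z_{d+1})$, the target becomes
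\[
\pi_S(z)=e^{-U(z)}\propto\pi(x)(R^2+|x|^2)^d,\qquad z\in\Sp^d\setminus\{N\}.
\]
The state of SBPS is a position $z$ and a unit tangent vector $v$. The particle follows great circles at unit speed. At rate $(v\cdot\nabla U)_+$ it \emph{bounces}: $v$ becomes $v-2(v\cdot n)n$, where $n=\nabla U/|\nabla U|$ and the gradient is taken on the sphere. At rate $\lambda$ the velocity is \emph{refreshed} from the uniform law. The \emph{unrefreshed process} is obtained by setting $\lambda=0$.

Let $\mu$ be the law under which $z\sim\pi_S$ and $v$ is uniform. SBPS is \emph{uniformly ergodic} if
\[
\sup_{z,v}\|P^t((z,v),\cdot)-\mu\|_{\rm TV}\to0\qquad\text{as }t\to\infty.
\]

Write $r$ for the geodesic distance to $N$, and $e_r=\nabla r$. The rules above define the process until it reaches $N$, and bounces can accumulate only there. Let $\mathcal E$ be the set of states from which $N$ is almost surely never reached. This set is absorbing. To have a process defined from every state, we restart it at the South Pole, with uniform velocity, if it reaches $N$.

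\begin{proposition}\label{inv}
Suppose that $\alpha<d-1$ or that $\pi$ is isotropic. Then $\mu(\mathcal E)=1$ and $\mu$ is invariant.
\end{proposition}
\begin{proof}See Section~\ref{pinv}.\end{proof}

Proposition~\ref{inv} applies in all our ergodicity statements, so the restart affects only a null set of initial states. Our positive results hold in particular on $\mathcal E$, where no restart occurs. Our negative results are proved on $\mathcal E$.

\subsection{Uniform ergodicity}

Put $b(x)=\nabla_x\log\{\pi(x)(R^2+|x|^2)^d\}$ and $a(x)=x\cdot b(x)$, so that $\alpha=\limsup_{|x|\to\infty} a(x)$. Define
\[
\vartheta=\lim_{\varepsilon\downarrow0}\ \limsup_{|x|\to\infty,\ a(x)>\varepsilon}\angle\bigl(x,b(x)\bigr)\in[0,\pi/2],
\]
where the inner limit is $0$ if $\{a>\varepsilon\}$ is bounded.

\begin{theorem}\label{general}
If $\alpha(1+\sin\vartheta)<1$, then SBPS is uniformly ergodic.
\end{theorem}
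\begin{proof}See Section~\ref{pgeneral}.\end{proof}

\begin{example}
Let $\pi$ be a finite mixture of spherical Student densities, with arbitrary locations and scales and with degrees of freedom $\nu_i>d-1$. The component of $b(x)$ orthogonal to $x$ is $O(|x|^{-2})$, so $\vartheta=0$. Since $\alpha=d-\min_i\nu_i<1$, SBPS is uniformly ergodic.
\end{example}

Without information on $\vartheta$, even the strict inequality in $\alpha<\frac12$ cannot be relaxed.

\begin{theorem}\label{counter}
For all $d\ge2$ and $R,\lambda>0$, there is a positive $C^\infty$ density with $\alpha=\frac12$ for which SBPS is not uniformly ergodic.
\end{theorem}
\begin{proof}See Section~\ref{pcounter}.\end{proof}

\begin{remark}
Informally, the constant $1$ corresponds to a particle that spends half of its time climbing $U$, as it does in equilibrium. The counterexample has thin layers that repeatedly turn the particle uphill. It then climbs almost all the time, which doubles the mean pull towards $N$.
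\end{remark}

\section{SBPS: Isotropic Targets}\label{sec3}

When $\pi(x)$ depends only on $|x|$, there is an exact criterion.

\begin{theorem}\label{iso}
Let $\pi$ be isotropic, and suppose that $\pi(x)(R^2+|x|^2)^d$ is monotone in $|x|$ for large $|x|$. Then SBPS is uniformly ergodic if and only if
\[
\int_{\R^d}|x|^{d-1}\pi(x)\,\dd x<\infty.
\]
\end{theorem}
\begin{proof}See Section~\ref{piso}.\end{proof}

\begin{corollary}\label{cor}
For $\pi(x)\propto(1+|x|^2/\nu)^{-(d+\nu)/2}$, SBPS is uniformly ergodic if and only if $\nu>d-1$.
\end{corollary}

This proves the Student part of the conjecture in \cite{YLR}. Together with Theorem~\ref{counter}, it shows that Theorem~\ref{general} is sharp at both $\vartheta=0$ and $\vartheta=\pi/2$.

\section{SBPS: Elliptical Targets}\label{sec4}

For a positive definite matrix $\Sigma$ and $\nu>0$, let
\begin{equation}\label{student}
\pi(x)\propto\bigl(1+x^T\Sigma^{-1}x/\nu\bigr)^{-(d+\nu)/2}.
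\end{equation}

\begin{theorem}\label{ell}
Let $\pi$ be given by \eqref{student}, and suppose that $\Sigma$ has $d$ distinct eigenvalues.
\begin{enumerate}
\item[(a)] If $\nu>1$, then SBPS is uniformly ergodic.
\item[(b)] If $\nu<1$, then SBPS explodes: from a nonempty open set of initial states, it has infinitely many bounces in finite time with positive probability.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pell}.\end{proof}

The generalized projection of \cite[Section 4]{YLR} composes the projection with an invertible matrix $B$. This replaces $\Sigma$ by $B^{-1}\Sigma B^{-T}$. The discriminant of the characteristic polynomial of this matrix is a nonzero rational function of $B$, which gives the following.

\begin{corollary}
Let $\pi$ be given by \eqref{student}, with any $\Sigma$ and any $\nu>1$. For all $B$ in an open dense set of full Lebesgue measure, which does not depend on $\nu$, SBPS preconditioned by $B$ is uniformly ergodic.
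\end{corollary}

\begin{remark}
The threshold $d-1$ comes from a conservation law. For an isotropic target, bounces preserve the distance from $N$ to the current great circle, so only refreshments can change it. For an anisotropic target every bounce can change it, and bounces are frequent near $N$. The equilibrium flux through the sphere of radius $r$ about $N$ has order $r^{\nu-1}$, which suggests an outward drift exactly when $\nu>1$. The difficulty is that the coordinate subspaces of $\Sigma$ are invariant between refreshments, and the drift points inwards in those of small dimension. We prove that these subspaces repel the process.
\end{remark}

\section{Discussion}\label{sec5}

The tail threshold of SBPS depends on the symmetry of the target as well as on its decay. Several questions remain.
\begin{itemize}
\item \emph{The critical case.} Theorem~\ref{ell} does not cover $\nu=1$.
\item \emph{Repeated eigenvalues.} If $\Sigma$ has $k<d$ distinct eigenvalues, angular momentum is conserved in each eigenspace. We expect the threshold $\nu=d-k$, but have proved this only for $k=1$.
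\item \emph{Other targets.} The proof of Theorem~\ref{ell} uses the form \eqref{student}, including its centring. Shifted and skewed targets with $\nu\le d-1$ are not treated.
\item \emph{Quantitative bounds.} Our constants come from compactness. Their dependence on $d$ and on the eigenvalue gaps is open.
\end{itemize}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large Supplement\end{center}

\section{Proofs of Main Results}

The letters $c,C$ denote positive constants that may change from line to line, and $\langle t\rangle=(1+t^2)^{1/2}$. Let $\sigma_\delta$ be the first time at which $r\ge\delta$, including by a restart.

In the coordinates $s=\log(R/|x|)=\log\tan(r/2)$ and $\omega=x/|x|$, the metric of the sphere is $\sin^2r\,(\dd s^2+\dd\omega^2)$. Consequently
\begin{equation}\label{conf}
a=\partial_sU=\sin r\,\partial_rU,\qquad \angle(x,b(x))=\angle(e_r,\nabla U).
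\end{equation}

\subsection{Proof of Proposition~\ref{inv}}\label{pinv}

Let $U_\varepsilon\in C^1(\Sp^d)$ agree with $U$ on $\{r\ge\varepsilon\}$. The generator for $U_\varepsilon$ is a bounded perturbation of that of the geodesic flow, so $C^1$ functions form a core. Integration by parts, as in \cite[Proposition 2.2]{YLR}, shows that $e^{-U_\varepsilon}\dd z\,\dd v$ is invariant.

Suppose that $\alpha<\alpha'<d-1$. By \eqref{conf}, $\pi_S\le Cr^{-\alpha'}$. A path from $\{r>2\varepsilon\}$ to $\{r=\varepsilon\}$ spends time at least $\varepsilon$ in $\{\varepsilon\le r\le2\varepsilon\}$. By stationarity for $U_\varepsilon$, the $\mu$-probability of starting in $\{r>2\varepsilon\}$ and reaching $\{r=\varepsilon\}$ by time $T$ is at most $CT\varepsilon^{d-1-\alpha'}$. Letting $\varepsilon\to0$ gives $\mu(\mathcal E)=1$.

If $\pi$ is isotropic, bounces preserve the distance from $N$ to the current great circle. This distance is positive for almost every initial state, and almost surely after each refreshment. So again $\mu(\mathcal E)=1$.

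Finally, $\mu$ is subinvariant for the process killed on $\{r\le\varepsilon\}$. Letting $\varepsilon\to0$ gives $\mu P^t\le\mu$, and both sides have mass one. \qed

\subsection{Criteria for uniform ergodicity}

The following lemma uses the usual minorization by two refreshments; compare \cite{DBD}.

\begin{lemma}\label{crit}
Suppose that the conclusion of Proposition~\ref{inv} holds, and let $0<\delta\le\pi/2$.
\begin{enumerate}
\item[(a)] If $\inf_{z,v}\P_{z,v}(\sigma_\delta\le T)>0$ for some $T$, then SBPS is uniformly ergodic.
\item[(b)] The same conclusion holds if, from every position with $r<\delta$, the unrefreshed process satisfies $\E\sigma_\delta\le C$ for a set of velocities of uniform probability at least $c$.
\item[(c)] If $\inf_{(z,v)\in\mathcal E}\P_{z,v}(\sigma_\delta\le T)=0$ for every $T$, then SBPS is not uniformly ergodic, even on $\mathcal E$.
\end{enumerate}
\end{lemma}

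\begin{proof}
(a) Start with $r\ge\delta$ and let $h\in[\delta/8,\delta/4]$. The bounce rate is uniformly bounded up to time $h$. Consider paths with no bounce and exactly two refreshments, at times $t_1\le h/8$ and $t_2$, with new velocities $v_1,v_2$. Fix $t_1$ and let $z_1$ be the position at that time.

The map from $(t_2,v_1,v_2)$ to the state at time $h$ is uniformly Lipschitz, between manifolds of dimension $2d-1$. Its image contains every $(z',v')$ with $\operatorname{dist}(z_1,z')<h-t_1$. Indeed, follow the geodesic backwards from $(z',v')$ and choose $t_2$ by the intermediate value theorem. A Lipschitz map increases volume by at most a bounded factor, so
\[
P^h((z,v),\cdot)\ge c\,\mathrm{vol}\quad\text{on }\{(z',v'):\operatorname{dist}(z,z')<h/2\}.
\]
Chain this bound within the geodesic ball $\{r\ge\delta\}$. For some $t_0$ and all $t\in[t_0,t_0+T]$, we obtain $P^t((z,v),\cdot)\ge c\,\mathrm{vol}$ on that ball, from every start in it. The strong Markov property at $\sigma_\delta$ gives Doeblin's condition at time $t_0+T$.

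(b) Wait for the first refreshment and apply Markov's inequality. From every state,
\[
\P(\sigma_\delta\le1+2C)\ge\tfrac c2(1-e^{-\lambda})e^{-2\lambda C}.
\]

(c) The supremum of the total variation distance is at least $\mu(r\ge\delta)$ at every time.
\end{proof}

\subsection{Proof of Theorem~\ref{general}}\label{pgeneral}

Choose $\alpha'>\max(\alpha,0)$ and $\vartheta'\in[\vartheta,\pi/2]$ with $\alpha'(1+\sin\vartheta')<1$, taking $\vartheta'>\vartheta$ unless $\vartheta=\pi/2$. Put $k=\alpha'\cos\vartheta'<1$, and choose $\varepsilon>0$ with $k+2\varepsilon<1$. Near $N$ we have $a\le\alpha'$, and $n\cdot e_r\ge\cos\vartheta'$ wherever $a>\varepsilon$.

The Lyapunov function in \cite{YLR} is based on $v_{d+1}=-\sin r\,(v\cdot e_r)$. We add a radial correction and use $F=-v_{d+1}+kr$. By \eqref{conf}, the generator gives
\[
\mathcal LF=\cos r+\lambda v_{d+1}-\bigl\{2a(v\cdot n)_+^2-k\,v\cdot e_r\bigr\}.
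\]
Where $a\le\varepsilon$, the term in braces is at most $2\varepsilon+k<1$. Where $a>\varepsilon$, use $2t_+^2\le1+t$ for $|t|\le1$ to bound it by
\[
\alpha'\bigl(1+|n-\cos\vartheta'\,e_r|\bigr)\le\alpha'(1+\sin\vartheta')<1.
\]
Thus $\mathcal LF\ge c$ and $|F|\le2\delta$ on $\{r\le\delta\}$ for small $\delta$. Apply Dynkin's formula up to the exit from $\{\eta<r<\delta\}$ and let $\eta\downarrow0$. This gives $\E\sigma_\delta\le4\delta/c$ from every state. Since $\alpha<1\le d-1$, Lemma~\ref{crit}(a) applies. \qed

\subsection{Proof of Theorem~\ref{counter}}\label{pcounter}

We surround $N$ by infinitely many shells, each of which can delay the particle by a unit of time. Here ``outwards'' means away from $N$, in the direction of increasing $s$.

\begin{lemma}\label{trap}
For $\bar\alpha\in(\frac12,1)$ there are $\ell,p>0$, depending only on $\bar\alpha$, with the following property. Every shell $\{s_0\le s\le s_0+\ell\}$ with $s_0+\ell\le0$ carries a smooth potential, constant near each boundary and with $\partial_sU\le\bar\alpha$, for which the unrefreshed process started anywhere on $\{s=s_0\}$ with velocity $e_r$ satisfies
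\[
\P(s_0\le s_t<s_0+\ell\text{ for all }t\le1)\ge p.
\]
\end{lemma}

\begin{proof}
\emph{Gluing.} We prescribe smooth potentials on finitely many consecutive layers and ignore the jumps between them. This is justified as follows. Join consecutive potentials $U_1,U_2$ by $(1-\chi(s))U_1+\chi(s)(U_2-D)$. Here $\chi$ increases smoothly from $0$ to $1$ on an interval of length $\eta$, and the constant $D$ exceeds $U_2-U_1$ there. The term involving $\chi'$ contributes nonpositively to $\partial_sU$. So the bound $\partial_sU\le\bar\alpha$ is preserved, and the bounce rate of an outward-moving particle is bounded independently of $\eta$. On the paths used below, $v\cdot e_r$ is bounded below by a positive constant. Gluing therefore changes their probability by $O(\eta)$. We choose $\eta$ last, and attach constant potentials at both ends in the same way.

\emph{Planar motion.} Let $\phi$ be the angle between $\omega$ and the first axis, and suppose for now that the particle enters with $\phi\in[\pi/4,3\pi/4]$. Our layers have potentials $Bs+K\phi$ with $B\le\bar\alpha$. In this formula we modify $\phi$ outside $[\pi/8,7\pi/8]$ to make it a smooth function of $\omega$.

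While $\phi\in[\pi/8,7\pi/8]$, the motion takes place in the coordinates $(s,\phi)$. Let $\psi\in(-\pi/2,\pi/2)$ be the signed angle from $e_r$ to $v$. Between bounces $\sin r\sin\psi$ is constant, and
\begin{equation}\label{planar}
\frac{\dd\phi}{\dd s}=\tan\psi,\qquad\frac{\dd\psi}{\dd s}=-\cos r\tan\psi,\qquad\frac{\dd t}{\dd s}=\frac{\sin r}{\cos\psi}.
\end{equation}
Bounces occur at rate $(B+K\tan\psi)_+$ per unit of $s$, with normal proportional to $(B,K)$.

\emph{Folds.} For $\epsilon\in\{-1,1\}$ and $\psi_0\in[0,\pi/2)$, consider a layer of width $h$ with potential $h^{-2}(\epsilon\phi-s\tan\psi_0)$. A bounce is possible only when $\epsilon\psi>\psi_0$. It replaces $\epsilon\psi$ by $2\psi_0-\epsilon\psi$, and no second bounce can follow. If initially $\epsilon\psi>\psi_0+\sqrt h$, the bounce has probability tending to one as $h\to0$. Hence the effect of the layer converges in probability, locally uniformly in $\psi$, to the continuous map
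\[
\epsilon\psi\mapsto\min(\epsilon\psi,\,2\psi_0-\epsilon\psi)
\]
with no change of position. We may therefore use finitely many such \emph{folds} as instantaneous operations, and choose their widths afterwards.

\emph{The construction.} Begin with a layer of width $1/10$ and potential $\bar\alpha(s+2\phi)$. With probability $1-e^{-\bar\alpha/10}$ the radial particle bounces, to $\sin\psi=-4/5$. Since $\frac45e^{-1/10}>2^{-1/2}$, it then leaves without another bounce and with $|\psi|\in[\pi/4,1]$. Meanwhile $\phi$ changes by at most $2/15<\pi/8$. Condition on this event.

Put $c_0=(2\bar\alpha-1)/3$ and $\ell'=1+1/c_0$. Choose $\psi_*\in(1,\pi/2)$ with $\cos\psi_*<\frac12\min\sin r$, the minimum being over the shell. Add $n$ stages of width $\Delta=\ell'/n$. In stage $k=0,\dots,n-1$, set $\epsilon=(-1)^k$. Two folds first replace $\psi$ by $\epsilon H_k$, where $H_k=\min(|\psi|,2\psi_*-|\psi|)$. They are followed by a layer of width $\Delta$ with potential $\bar\alpha s+\epsilon\sqrt n\,\phi$.

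Let $n\to\infty$ with $\psi_*$ fixed. As long as $H_k\ge\pi/8$, this layer has at most one bounce. The bounce has probability $\sqrt n\,\Delta\tan H_k+O(n^{-1})$ and increases $|\psi|$ by $2\arctan(\bar\alpha/\sqrt n)$. By \eqref{planar}, the increment $I_k$ of $|\psi|$ across the layer satisfies
\[
\E(I_k\mid\text{past})\ge(2\bar\alpha-1)\Delta\tan H_k-O(n^{-3/2})\ge c_0\Delta,
\]
together with $|I_k|=O(n^{-1/2})$ and $\E(I_k^2\mid\text{past})=O(n^{-3/2})$. By Doob's inequality, the martingale part of $\sum I_k$, stopped if $H_k<\pi/8$, tends uniformly to zero in probability. Whenever the fold at $\psi_*$ acts, it leaves $H_k\ge\psi_*-O(n^{-1/2})$. Summing from the last such stage, or from stage $0$, gives
\[
\min(\pi/4+c_0k\Delta,\ \psi_*)-o_{\P}(1)\le H_k\le\psi_*,\qquad\text{uniformly in }k.
\]
In particular, with probability tending to one the stopping does not occur.

In layer $k$, the angle $\phi$ changes by $(-1)^k\Delta\tan H_k+O(n^{-2})$ if there is no bounce, and by $O(n^{-1})$ otherwise. There are $O_{\P}(\sqrt n)$ bounces, and $|H_{k+1}-H_k|=O(n^{-1/2})$. So the displacement of $\phi$ during the stages is uniformly $O_{\P}(n^{-1/2})$, and $\phi$ stays in $[\pi/8,7\pi/8]$ with probability tending to one.

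Over the last unit of $s$ we have $|\psi|=\psi_*+o_{\P}(1)$. By \eqref{planar}, crossing it takes time greater than $1$, with probability tending to one. We have thus built a shell of width at most $\ell'+1$ that delays the particle with probability at least $p_0=\frac12(1-e^{-\bar\alpha/10})$.

\emph{All entry points.} Follow this shell by a second one, built with the second axis. Every $\omega$ makes an angle in $[\pi/4,3\pi/4]$ with at least one of the two axes. As $\partial_sU\le\bar\alpha$, a radial particle crosses the first shell without bouncing with probability at least $e^{-(\ell'+1)}$. We may take $\ell=2\ell'+2$ and $p=p_0e^{-(\ell'+1)}$.
\end{proof}

Extend the potential of Lemma~\ref{trap} inwards by a constant. The law of the position path depends continuously on the initial state, and staying in $\{s_0-1<s<s_0+\ell\}$ during $[0,1]$ is an open event. By compactness, this event has probability at least $p/2$ whenever the entering velocity is within some angle $\varepsilon>0$ of $e_r$.

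Make the constant region so wide that every great circle crossing it outwards arrives within angle $\varepsilon$ of $e_r$. This is possible because $\sin r\sin\psi$ is conserved. The crossing takes time at most $\pi/2$. Call the constant region together with the shell a \emph{unit}. When SBPS first reaches the inner boundary of a unit from inside, its conditional probability of needing more than time $1$ to reach the outer boundary is at least $e^{-3\lambda}p(\bar\alpha)/2$.

Choose $\bar\alpha_j\downarrow\frac12$, repeating values so often that $\sum_jp(\bar\alpha_j)=\infty$. Take $U$ constant on $\{s\ge0\}$ and place units with these parameters successively inwards, matching additive constants. The resulting $U$ is smooth off $N$, and $e^{-U}\le Cr^{-\bar\alpha_1}$ is integrable. It defines a positive smooth density with $\alpha\le\frac12$.

From a state of $\mathcal E$ closer to $N$ than the first $k$ units, $\sigma_{\pi/2}$ stochastically dominates a sum of independent Bernoulli variables with means $e^{-3\lambda}p(\bar\alpha_j)/2$, $j\le k$. This sum tends to infinity in probability, so Lemma~\ref{crit}(c) applies. Theorem~\ref{general} then forces $\alpha=\frac12$. \qed

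\subsection{Proof of Theorem~\ref{iso}}\label{piso}

If $\pi_S$ is eventually nonincreasing in $|x|$, then the moment is finite and $\alpha\le0$, so Theorem~\ref{general} applies. Assume therefore that $\pi_S=\pi_S(r)$ is nonincreasing in $r\in(0,\delta]$, with $\delta<\pi/2$. Since $|x|=R\cot(r/2)$, the moment is finite if and only if $\int_0^\delta\pi_S(r)\,\dd r<\infty$. We use excursions, as in the calculation that motivated the conjecture in \cite{YLR}.

Consider the unrefreshed process on a great circle at distance $r_*\in(0,\delta)$ from $N$. Let $t$ be signed arc length from the closest point, so that $\cos r(t)=\cos r_*\cos t$. Bounces occur only for $t>0$. They preserve $r_*$ and replace $t$ by $-t$. The excursions from $t=0$ are thus independent and identically distributed, and each reaches $t$ with probability $\pi_S(r(t))/\pi_S(r_*)$.

Stop an excursion if it reaches $r=\delta$. It does so with probability $\pi_S(\delta)/\pi_S(r_*)$. Its duration is at most $2\delta$, and its mean duration lies between $J/\pi_S(r_*)$ and $2J/\pi_S(r_*)$, where
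\[
J=\int_{\{0<t<\pi/2:\ r(t)<\delta\}}\pi_S(r(t))\,\dd t.
\]
As $r(t)\ge t$, we have $J\le\int_0^\delta\pi_S$. If this integral is finite, Wald's identity gives the uniform bound $\E\sigma_\delta\le2\delta+2J/\pi_S(\delta)$, and Lemma~\ref{crit}(b) applies.

Suppose that the integral is infinite. Then $\pi_S(r)\to\infty$ as $r\to0$, and $J\to\infty$ as $r_*\to0$ by Fatou's lemma. By Wald's identity, the expected number of excursions begun by time $T$ is at most $(T+2\delta)\pi_S(r_*)/J$. From distance $r_0\ge r_*$, allowing for the initial partial excursion, we obtain
\[
\P(\sigma_\delta\le T)\le\frac{\pi_S(\delta)}{\pi_S(r_0)}+\frac{(T+2\delta)\pi_S(\delta)}{J}\longrightarrow0\qquad(r_0\to0).
\]
The same holds for each smaller $\delta$. Given $k$, choose $\delta=\delta_0>\dots>\delta_k$ so that the unrefreshed process, started with $r\le\delta_j$ and $r_*>0$, reaches $\delta_{j-1}$ by time $T$ with probability at most $k^{-2}$.

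For SBPS to pass from $\delta_k$ to $\delta$ by time $T$, either one of the $k$ crossings contains no refreshment, or there are at least $k$ refreshments. The probability is therefore at most $k^{-1}+\P(\mathrm{Poisson}(\lambda T)\ge k)$. Let $k\to\infty$ and use Lemma~\ref{crit}(c). \qed

\subsection{Proof of Theorem~\ref{ell}}\label{pell}

Theorem~\ref{general} covers $\nu\ge d$, so assume $\alpha=d-\nu>0$. Put $p=d+\nu$ and $q=2\nu$, so that $p-q=\alpha$. After a rotation, $A=R^2\Sigma^{-1}/\nu$ is diagonal with distinct positive entries. Write $y=z_{1:d}$ and $Q_j=y^TA^jy$. Up to a constant,
\[
U=\tfrac p2\log\bigl(Q_1+(1-z_{d+1})^2\bigr)-\nu\log(1-z_{d+1}).
\]
Near $N$ we have $1-z_{d+1}=|y|^2/(1+z_{d+1})$. Hence $\nabla_y(U-U_0)=O(|y|)$, where
\[
U_0=\tfrac p2\log Q_1-\tfrac q2\log Q_0,\qquad\nabla U_0=\Gamma y,\qquad\Gamma=\frac{pA}{Q_1}-\frac{qI}{Q_0},\qquad y\cdot\nabla U_0=\alpha.
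\]
The \emph{flat process} is the unrefreshed Euclidean bouncy particle sampler for $U_0$, with unit speed. It is invariant under scaling. We first show that it approximates the unrefreshed SBPS near $N$. We then prove a smoothing property, find the signs of its Lyapunov exponents, and return to the sphere.

\subsubsection{The chain of bounces}

Near $N$, a great circle that misses $N$ has the form
\begin{equation}\label{circle}
y=L\cos t\,(e+\tau f),\qquad\dot y=\cos t\,(f-L^2\tau e),\qquad\tan t=L\tau.
\end{equation}
Here $e,f\in\R^d$ are orthonormal, and $L=|y\wedge\dot y|$ is the sine of the distance from $N$ to the circle. In the flat process we use $y=L(e+\tau f)$ and $\dot y=f$ instead.

Put $u(\tau)=f\cdot\nabla U_0(e+\tau f)$. Then $u(\tau)=\alpha/\tau+O(\tau^{-2})$ as $|\tau|\to\infty$, uniformly in $(e,f)$. On the sphere, $\dd U/\dd\tau=u(\tau)+O(|y|^2/\langle\tau\rangle)$. Fix $\tau_0$ large and then $\delta_0$ small, and kill the unrefreshed SBPS when $r$ reaches $\delta_0$. For both processes, the $\tau$-derivative of the potential is bounded. For $|\tau|\ge\tau_0$ it has the sign of $\tau$ and modulus at least $\alpha/(2|\tau|)$.

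Thus $\tau<\tau_0$ after every bounce. From any $\tau\le\tau_0$, let $T$ be the value of $\tau$ at the end of the current flight. Then
\begin{equation}\label{tail}
T\ge-\tau_0,\qquad\P(T>t)\le Ct^{-\alpha/2}\quad(t\ge1),
\end{equation}
and $T$ has a uniformly bounded density on the event that the flight ends in a bounce.

Use primes for values after the bounce. The bounce changes $\dot y_i$ to $\dot y_i-b_iy_i$, where $|b_i|\le C/|y|$. The coefficient $b_i$ is an affine function of $A_{ii}$ given by the reflection formula, and is defined even if $y_i=0$. On the sphere, therefore, $(e_i',f_i')^T=M_i(e_i,f_i)^T$ with
\begin{equation}\label{matrix}
M_i=W(L',\tau')^{-1}\begin{pmatrix}L/L'&0\\-Lb_i&1\end{pmatrix}W(L,T),\qquad
W(L,\tau)=\frac1{\langle L\tau\rangle}\begin{pmatrix}1&\tau\\-L^2\tau&1\end{pmatrix}.
\end{equation}
For the flat process the same formula holds with $W(0,\cdot)$ in both places.

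Write $(e_i,f_i)=\rho_i\theta_i$, with $\rho_i\in[0,1]$ and $\theta_i\in\Sp^1$. We keep $\theta_i$ as part of the state even if $\rho_i=0$, and update it by $\theta_i'=M_i\theta_i/|M_i\theta_i|$. The space $\Xi$ of all
\[
\xi=(e,f,\tau,\theta_1,\dots,\theta_d),\qquad\tau\in[-\infty,\tau_0],
\]
is compact. Starting at $\tau=-\infty$ is the same as starting at $-\tau_0$. Recording $(L,\xi)$ after each bounce gives the \emph{sphere chain} and the \emph{flat chain}. In the flat chain, $\xi$ is itself Markov. Define the increments
\[
\Delta_0=\log(L'/L),\qquad\Delta_i=\log|M_i\theta_i|\quad(1\le i\le d).
\]
Killed paths contribute zero to expectations involving the next state.

\begin{lemma}\label{cont}
For some $\beta_0>0$, both chains satisfy $\E\exp(\beta_0\sum_{i=0}^d|\Delta_i|)\le C$ from every state. Under the flat chain, the law of $(\xi',\Delta)$ is weakly continuous in $\xi$. It is the limit of the laws under the sphere chain from $(L_k,\xi_k)$, whenever $L_k\to0$ and $\xi_k\to\xi$.
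\end{lemma}

\begin{proof}
The ratio $G=(L'/L)^2$ is a rational function of bounded degree of a variable $w$. In the flat case $w=T$. On the sphere $w=2\tan(t/2)/L$, which is a uniformly bi-Lipschitz function of $T$ vanishing at $T=0$.

The function $u$ is uniformly Lipschitz and has a zero in $[-\tau_0,\tau_0]$. For bounded $T$, reflection changes the velocity by $O(|u(T)|+\delta_0^2)$. So $G\in[\frac14,4]$ on an interval of fixed length around this zero. In that interval choose $w_*$ at distance at least $c$ from all complex zeros and poles $w_j$ of $G$. Factorizing $G(w)/G(w_*)$ gives
\[
|\log G(w)|\le C+C\log\langle w\rangle+\sum_j\log_+\frac1{|w-w_j|}.
\]
The bounded density, \eqref{tail} and H\"older's inequality give a uniform exponential moment for $|\Delta_0|$. In particular, $L'>0$ almost surely.

We have $\det W=1$, and $L'\langle\tau'\rangle$ is comparable to $L\langle T\rangle$. Thus \eqref{matrix} gives
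\[
\log\|M_i^{\pm1}\|\le C(1+\log\langle T\rangle+|\Delta_0|),
\]
which proves the first claim.

In both convergence claims, the densities of $T$ converge almost everywhere to a probability density, hence in $L^1$. For fixed $T$, the values $(\xi',\Delta)$ converge, except at the finitely many zeros of the limiting $G$.
\end{proof}

By iteration, the same convergence holds over any fixed number of steps. It also holds for means and sufficiently small exponential moments of sums of increments. By compactness, the convergence of these expectations as $L\to0$ is uniform in $\xi$.

\subsubsection{Absolute continuity}

The flat chain preserves $S=\{i:\rho_i>0\}$, and $|S|\ge2$. Fix $S$ and call its coordinates \emph{active}. We may also carry one \emph{passive} pair $(y_i,v_i)\in\R^2$, with $i\notin S$. It follows the same linear updates, but all inner products and all $Q_j$ are computed from the active coordinates.

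Let $\mathcal M$ be the manifold of such $(y,v)$ with $y_S\ne0$ and $|v_S|=1$. Flight and reflection are the maps
\[
\Phi_t(y,v)=(y+tv,v),\qquad\Rf(y,v)=(y,v-\kappa\Gamma y),
\]
where
\[
\kappa=\frac{2u}D,\qquad u=v\cdot\Gamma y,\qquad D=|\Gamma y|^2=\frac{p^2Q_2}{Q_1^2}-\frac{c_*}{Q_0},\qquad c_*=q(2p-q)>0.
\]
The map $\Rf$ is an analytic involution. Call a state \emph{regular} if $y_S\wedge v_S\ne0$ and every pair $(y_i,v_i)$, active or passive, is nonzero.

\begin{lemma}\label{ac}
Let $n=2\dim\mathcal M$. From every regular state $(y,v)$, the map
\[
(t_1,\dots,t_n)\mapsto F_t(y,v):=\Rf\Phi_{t_n}\cdots\Rf\Phi_{t_1}(y,v)
\]
is a submersion at almost every $t\in\R^n$. Hence the state of the flat process after $n$ bounces has a density on $\mathcal M$.
\end{lemma}

\begin{proof}
Let $X$ generate $\Phi_t$, let $\widetilde X=\Rf_*X$, and let $\mathfrak L$ be the Lie algebra that they generate. We use two classical results. Nagano's theorem \cite{N} says that a Lie algebra of analytic vector fields partitions the manifold into maximal connected immersed \emph{leaves}, whose tangent spaces are the values of the algebra. Krener's theorem \cite{K} says that if these values span the tangent space at a point, then some composition of $\dim\mathcal M$ flows of the generators, applied to that point, has full rank in the flow times at some arbitrarily small times.

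The map $F_t$ is an alternating composition of flows of $X$ and $\widetilde X$, and is rational in $t$. Full rank at one $t$ thus implies full rank almost everywhere. The actual flight times have a joint density. So it suffices to show that $\mathfrak L$ has full rank at regular states. Its rank is constant on leaves. It is also preserved by $\Rf$, which interchanges $X$ and $\widetilde X$.

\emph{Step 1: an identity along a line.} Let $\mathfrak g_k$ be the space of triples $Z=(\mathsf a,\mathsf b,\mathsf c)$ of real polynomials of degree at most $k$. Evaluating them at $A$ gives the linear vector field
\[
Z(y,v)=(\mathsf ay+\mathsf bv,\ \mathsf cy-\mathsf av).
\]
Let $\mathcal D_k(y,v)$ be the space of those values $Z(y,v)$, $Z\in\mathfrak g_k$, that are tangent to $\mathcal M$. Pulling $Z$ back by $\Phi_t$ gives
\[
Z^t=(\mathsf a-t\mathsf c,\ \mathsf b+2t\mathsf a-t^2\mathsf c,\ \mathsf c).
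\]

Identify the dual of $\mathfrak g_2$ with the triples $P=(P_0,P_1,P_2)$ of real polynomials in $t$ of degree at most two, as follows. For $\mathsf c=\sum c_jA^j$ write $P[\mathsf c]=\sum c_jP_j$. Define $\langle P,Z\rangle$ by the case $t=0$ of the formula
\begin{equation}\label{pair}
\langle P,Z^t\rangle=\bigl(P[\mathsf c]-P'[\mathsf a]-\tfrac12P''[\mathsf b]\bigr)(t).
\end{equation}
By Taylor's formula, \eqref{pair} then holds for all $t$. In this proof, primes denote $t$-derivatives.

Fix a regular state, and regard $Q_j,u,D,\kappa,\Gamma$ as functions of $t$ along $y+tv$. For $Q'=(Q_0',Q_1',Q_2')$, formula \eqref{pair} is the derivative of $|v_S|^2$ along $Z$. So $Z(y,v)$ is tangent to $\mathcal M$ exactly when $\langle Q',Z\rangle=0$.

Put $\tilde v=v-\kappa\Gamma y$. Differentiating $\Rf(y+s\tilde v,\tilde v)$ at $s=0$ shows that the value of $\widetilde X-X$ at a state is that of the triple
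\[
Z=\bigl(-\kappa\Gamma,\ 0,\ -\kappa^2\Gamma^2+\kappa\,\partial_{\tilde v}\Gamma+\kappa_1\Gamma\bigr)\in\mathfrak g_2,
\]
for a scalar $\kappa_1$. Let $Z_t$ be this triple at $\Phi_t(y,v)$, pulled back by $\Phi_t$. Set $H=\frac12P[\Gamma]$ and
\begin{equation}\label{dhat}
\widehat D:=P\bigl[\Gamma^2+\partial_{\Gamma y}\Gamma\bigr]=\frac{p^2P_2}{Q_1^2}-\frac{2p^2Q_2P_1}{Q_1^3}+\frac{c_*P_0}{Q_0^2}.
\end{equation}
The last equality uses $\partial_{\Gamma y}Q_0=2\alpha$ and $\partial_{\Gamma y}Q_1=2(pQ_2/Q_1-qQ_1/Q_0)$. Since $\partial_{\tilde v}=\partial_v-\kappa\partial_{\Gamma y}$, formula \eqref{pair} gives
\[
\langle P,Z_t\rangle=2\kappa H'-\kappa^2\widehat D+2\kappa_1H.
\]
For $P=Q'$ the left side vanishes, while $H=u$ and $\widehat D=D'$. Use this to eliminate $\kappa_1$, and substitute $2u=\kappa D$. Where $u\ne0$, the result is
\[
\langle P,Z_t\rangle=\kappa^2\bigl\{(HD/u)'-\widehat D\bigr\}.
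\]

Let $\mathfrak s\subset\mathfrak g_2$ be the span of $X=(0,1,0)$ and all the $Z_t$. Since $\Phi_t$ preserves leaves, the values of $\mathfrak s$ at $(y,v)$ lie in $\mathfrak L(y,v)$. Any $P$ annihilating $\mathfrak s$ satisfies
\begin{equation}\label{ann}
P_0''=0,\qquad\widehat D=(HD/u)'
\end{equation}
as identities of rational functions.

\emph{Step 2: reduction to general position.} Let $\Pi$ be the plane spanned by $y_S$ and $v_S$. Suppose first that $Q_1=mQ_0$ on $\Pi$ for a constant $m$. The eigenvalues of $A$ are distinct, so $A-mI$ does not annihilate $\Pi$. Move along the line to a point where $(A-mI)y\ne0$ and $u\ne0$. There $\Gamma y=p(A-mI)y/Q_1+\alpha y/Q_0$, and hence
\[
y\cdot(A-mI)\tilde v=-\kappa p\,|(A-mI)y|^2/Q_1\ne0.
\]
On the reflected line, $Q_1-mQ_0$ thus has a simple zero. The reflected state is regular, and its $Q_0,Q_1$ are not proportional. We may therefore assume this from the start. As positive quadratics in $t$, the polynomials $Q_0$ and $Q_1$ are then coprime.

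Let $P$ satisfy \eqref{ann}, and write $P_0=c_1+c_2Q_0'$. A derivative has no residues, whereas $Q_0^{-2}$ has a nonzero residue at each complex zero of $Q_0$. So \eqref{dhat} forces $c_1=0$. Every annihilator of $\mathfrak s$ is thus a multiple of $Q'$ on $\mathfrak g_0$. This proves $\mathcal D_0\subset\mathfrak L$ at all the states under consideration.

The infinitesimal rotation of $\Pi$ is traceless in the basis $(y_S,v_S)$, so it defines a smooth vector field with values in $\mathcal D_0$. Its flow preserves leaves, $\Pi$ and regularity. We may consequently rotate the line within $\Pi$ without changing the rank.

Write $u=K/(2Q_0Q_1)$, where $K=pQ_1'Q_0-qQ_0'Q_1$. The polynomial $K$ is coprime to $Q_0Q_1$, and has degree exactly three because $\alpha\ne0$. We claim that after a rotation, $D$ is nonzero at every complex zero of $K$.

Indeed, the homogeneous quartic $p^2Q_2Q_0-c_*Q_1^2$ is positive on $\Pi\setminus\{0\}$. It therefore vanishes on at most four complex lines of the complexified plane. For $y$ on one of them, with $Q_0Q_1\ne0$, the equation $v\cdot\Gamma y=0$ is a nontrivial linear condition on $v\in\Pi$, because $y\cdot\Gamma y=\alpha$. The condition depends only on that complex line. So only finitely many directions $v$ must be avoided, which proves the claim. We have reduced the problem to an open set $\mathcal O$ of regular states in general position.

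\emph{Step 3: full rank on $\mathcal O$.} Let $P$ annihilate $\mathfrak s$. Subtracting a multiple of $Q'$, we may assume that $P_0=0$. Then $H/u=pP_1Q_0/K$. At the zeros of $K$, the function $\widehat D$ has no pole and $D$ does not vanish. By \eqref{ann}, $H/u$ has no pole there either. Hence the cubic $K$ divides $P_1$, so $P_1=0$. Now \eqref{dhat} and \eqref{ann} give $P_2=0$. The annihilator of $\mathfrak s$ is therefore $\R Q'$, and $\mathcal D_2\subset\mathfrak L$ on $\mathcal O$.

Let $J(y,v)=(y,-v)$, and put $\overline Z=Z+\frac12(Z|v_S|^2)J$. This field is tangent to $\mathcal M$. For $Z_1\in\mathfrak g_1$ and $Z_2\in\mathfrak g_k$ with $k\ge1$, the Leibniz rule shows that $[\overline Z_1,\overline Z_2]-\overline{[Z_1,Z_2]}$ takes values in $\mathcal D_k$. The brackets $[Z_1,Z_2]$ span $\mathfrak g_{k+1}$, since $[\mathfrak{sl}_2,\mathfrak{sl}_2]=\mathfrak{sl}_2$. Brackets of fields tangent to leaves are tangent to leaves. By induction, $\mathcal D_k\subset\mathfrak L$ on $\mathcal O$ for all $k$.

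Finally, polynomials in $A$ give all diagonal matrices, and $\mathfrak{sl}_2$ sends any nonzero pair $(y_i,v_i)$ onto $\R^2$. So $\mathcal D_d$ is the whole tangent space.
\end{proof}

\subsubsection{Signs of the Lyapunov exponents}

Let $\eta$ be an ergodic invariant probability of the flat chain on $\Xi$. The set $S=\{i:\rho_i>0\}$ is $\eta$-almost surely constant. Put $j=|S|$, $\gamma=\E_\eta\Delta_0$ and $\chi_i=\E_\eta\Delta_i$.

\begin{lemma}\label{signs}
The exponent $\gamma$ has the sign of $j-1-\alpha$, and vanishes if $j-1-\alpha=0$. Moreover, $\chi_i=0$ for $i\in S$, and $\gamma+2\chi_i>0$ for $i\notin S$.
\end{lemma}

\begin{proof}
For a stationary sequence, a difference $h(\xi_1)-h(\xi_0)$ with integrable positive part has mean zero, as one sees by truncating $h$. Taking $h=\log\rho_i$ gives $\chi_i=0$ for $i\in S$.

\emph{An entropy inequality.} Let $(\zeta_n,w_n)$ be a Markov chain whose kernel commutes with translations of $w\in\R^k$, with integrable increments in $w$. Suppose that $e^{\ell(w)}m(\dd\zeta)\,\dd w$ is subinvariant, where $\ell$ is a nonzero linear form. Suppose also that $\zeta_n$ is stationary with law $h\,m$, and that for some $n$ the law of $(\zeta_n,w_n)$ given the initial state has a Lebesgue density. Then
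\begin{equation}\label{entropy}
\E\,\ell(w_1-w_0)>0.
\end{equation}
To prove this, put $V=e^{-\ell(w_1-w_0)}h(\zeta_1)/h(\zeta_0)$. Subinvariance gives
\[
\E V\le\int m(\dd\zeta)\,\E_\zeta\bigl[e^{-\ell(w_1-w_0)}h(\zeta_1)\bigr]\le\int h\,\dd m=1.
\]
Thus $\log h(\zeta_1)-\log h(\zeta_0)$ has integrable positive part, and so has mean zero. By Jensen's inequality, $\E\ell(w_1-w_0)=-\E\log V\ge0$. Equality would force $V=1$ almost surely. Then $\ell(w_n-w_0)$ would be a function of $(\zeta_0,\zeta_n)$, contradicting the existence of a density.

\emph{The exponent $\gamma$.} Work in the active coordinates. The measure $(v\cdot\nabla U_0)_-e^{-U_0}\dd y\,\dd v$ is subinvariant for the states just after bounces. Indeed, on a fixed line parametrized by arc length, it produces the next bounce at $t'$ with density
\begin{equation}\label{sub}
\begin{split}
u_+(t')\int_{-\infty}^{t'}u_-(t)\,e^{-U_0(t)-\int_t^{t'}u_+}\,\dd t
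&=u_+(t')e^{-U_0(t')}\int_{-\infty}^{t'}u_-(t)\,e^{-\int_t^{t'}u_-}\,\dd t\\
&\le u_+(t')e^{-U_0(t')},
\end{split}
\end{equation}
and reflection interchanges $u_+$ and $u_-$. In the coordinates $L$ and $\zeta=(e,f,\tau)$, this measure is
\[
L^{j-1-\alpha}\,\dd\log L\ m(\dd\zeta),\qquad m(\dd\zeta)=u_-(\tau)\,e^{-U_0(e+\tau f)}\,\dd\tau\,\dd(e,f).
\]
The measure $m$ is finite because $\alpha>0$. The $\zeta$-marginal $\eta_0$ of $\eta$ is carried by $\{u<0\}$, and has a density by Lemma~\ref{ac}. Hence $\eta_0\ll m$. If $j-1-\alpha\ne0$, then \eqref{entropy} with $w=\log L$ gives $(j-1-\alpha)\gamma>0$.

\emph{The case $j-1-\alpha=0$.} Now $m$ is finite and subinvariant for $\zeta_n$. It is therefore invariant, and \eqref{sub} is an equality almost everywhere. The ergodic law $\eta_0$ is the normalized restriction of $m$ to an invariant set. Let $I$ be the indicator of that set.

Whatever $\tau$ is, $T$ has a positive density on $(\tau_0,\infty)$. So the identity $I(\zeta_1)=I(\zeta_0)$ shows that $I$ depends only on $(e,f)$, up to null sets. As a function of $(y,v)$, it is then invariant under $\Phi_t$. It also satisfies $I\circ\Rf=I$ almost everywhere on $\{u>0\}$, hence almost everywhere, since $\Rf$ is an involution. Thus $I=I\circ F_t$ almost everywhere, for each $t$.

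Near a regular state, average this identity against a smooth density in $t$, supported near a point of submersion from Lemma~\ref{ac}. The right side becomes continuous in the state. So $I$ agrees almost everywhere with a locally constant function on the regular states.

The frames $(e,f)$ with some $\rho_i=0$, $i\in S$, form a finite union of submanifolds of codimension two, empty if $j=2$. Hence $I$ is almost everywhere constant on each component of the manifold of orthonormal frames. For $j\ge3$ this manifold is connected. For $j=2$ its two components are interchanged by changing the sign of a coordinate, which is a symmetry of the chain. In either case, $\gamma$ equals the mean of $\Delta_0$ under normalized $m$.

This is the mean of $\log(L'/L)$ under the scale-invariant measure $u_+e^{-U_0}\dd y\,\dd v$, taken modulo scaling. The involution $(y,v)\mapsto(y,-\tilde v)$ commutes with scaling, preserves this measure, and interchanges $L$ and $L'$. Therefore $\gamma=0$.

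\emph{Passive directions.} For $i\notin S$, attach a passive vector $\rho\theta_i$ with $\rho>0$, evolving by $M_i$. The corresponding pair $(y_i,v_i)$ evolves by area-preserving linear maps determined by the active coordinates. Consequently
\[
\eta_0(\dd\zeta)\,\dd\log L\,\dd y_i\,\dd v_i=L\rho^2\,\eta_0(\dd\zeta)\,\dd\theta_i\,\dd\log L\,\dd\log\rho
\]
is invariant. By Lemma~\ref{ac}, the law of $(\zeta,\theta_i)$ under $\eta$ has a density. It is thus absolutely continuous with respect to $\eta_0\otimes\dd\theta_i$. Apply \eqref{entropy} to this pair, with $w=(\log L,\log\rho)$. It gives $\gamma+2\chi_i>0$.
\end{proof}

\subsubsection{Proof of part (a)}

We use the following standard fact for a Feller chain on a compact space. For any initial states $\xi^{(n)}$, every weak limit point of $n^{-1}\sum_{l<n}P^l(\xi^{(n)},\cdot)$ is invariant. So if a continuous function has positive mean under all such limits from a given set of initial states, then its expected sums grow at least linearly for large $n$, uniformly over that set.

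Let $k$ be the smallest integer greater than $\alpha+1$. Since $\nu>1$, we have $k\le d$. Define
\[
\Psi(\xi)=\max_{|I|=k}\sum_{i\in I}\log\rho_i\in[-\infty,0],\qquad\Xi_0=\{\Psi=-\infty\},
\]
where $I$ ranges over subsets of $\{1,\dots,d\}$. Over a block of steps, write $\mathsf Z_0$ for the sum of the increments $\Delta_0$, and $\mathsf Z_I$ for the sum of $\sum_{i\in I}\Delta_i$. If $\Psi$ is finite and $I$ attains the maximum at the start of the block, the increment of $\Psi$ is at least $\mathsf Z_I$.

\emph{The flat chain near $\Xi_0$.} The set $\Xi_0$ is compact and invariant. Every ergodic law on it has $j\le k-1\le\alpha+1$. By Lemma~\ref{signs}, such a law has $\gamma\le0$, and so $\chi_i>0$ for $i\notin S$. Therefore $\sum_{i\in I}\chi_i>0$ whenever $|I|=k$.

It follows that for some block length $n_1$, we have $\E\mathsf Z_I\ge2$ on $\Xi_0$ for all such $I$. By continuity, $\E\mathsf Z_I\ge1$ on $\{\Psi\le-K_0\}$ for some $K_0$. If $\Xi_0$ is empty, choose $K_0$ so that this set is empty.

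Choose $K$ with $|\E\mathsf Z_0|\le K-1$ on $\Xi$ for this block length. Lemma~\ref{cont} and Taylor expansion give a small $\beta\in(0,\min(1,\alpha/2))$ such that, on $\{\Psi\le-K_0\}$,
\begin{equation}\label{near}
\E e^{-\beta K\mathsf Z_I}\le1-\tfrac\beta2,\qquad
\E e^{\beta(\mathsf Z_0-K\mathsf Z_I)}\le1-\tfrac\beta2,\qquad
\E e^{\beta(\mathsf Z_0+K\mathsf Z_I)}\ge1+\beta.
\end{equation}
We also require $2\beta K\le\beta_0$, which ensures uniform integrability over blocks of any fixed length. Put $Y=e^{\beta K\Psi}\in[0,1]$.

\emph{The flat chain away from $\Xi_0$.} By \eqref{near} and Lemma~\ref{cont},
\[
\E Y_{n_1}^{-1}\le(1-\beta/2)Y_0^{-1}+C.
\]
Hence $\sup_n\E Y_n^{-1}\le C$ for initial states in $\{\Psi\ge-K_0\}$. In particular, $\E\Psi_n\ge-C$, and no limit of occupation measures from these states charges $\Xi_0$. Almost every ergodic component of such a limit has $j\ge k>\alpha+1$, and thus $\gamma>0$.

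So $\E\mathsf Z_0$ grows at least linearly in the block length, uniformly on $\{\Psi\ge-K_0\}$. Choose a length $n_2$ for which, on this set,
\begin{equation}\label{away}
\E\bigl[\mathsf Z_0+K(\Psi_{n_2}-\Psi_0)\bigr]\ge1.
\end{equation}

\emph{The sphere chain.} Start with $\Psi>-\infty$. Run blocks of length $n_1$ if $\Psi\le-K_0$ at the start of the block, and of length $n_2$ otherwise. A subscript $+$ denotes the value at the end of a block. Apply Jensen's inequality to \eqref{away}, and transfer the result and \eqref{near} to the sphere by Lemma~\ref{cont}. We obtain $\delta\in(0,\delta_0)$ such that, whenever $L\le\delta$,
\[
\E[L_+^\beta Y_+]\ge(1+\tfrac\beta2)L^\beta Y,\qquad
\E[L_+^\beta/Y_+]\le\begin{cases}(1-\frac\beta4)L^\beta/Y,&\Psi\le-K_0,\\ CL^\beta,&\Psi>-K_0.\end{cases}
\]
Define
\[
V=L^\beta/Y+B(1-L^\beta Y)\ge0,
\]
with $V=0$ after killing. On $\{\Psi>-K_0\}$ the function $Y$ is bounded below. So for large $B$, both cases give
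\[
\E V_+\le V-cL^\beta.
\]

Stop at killing, or at the end of the first block with $L>\delta$. Sum the last inequality over blocks, and use Lemma~\ref{cont} within each block. This gives
\[
\E\sum_{n\text{ before stopping}}L_n^\beta\le C/Y_0.
\]
Let $r_n$ and $r_{n+1}$ be the distances to $N$ at the two ends of flight $n$. This flight is a minimizing geodesic, so it lasts at most $r_n+r_{n+1}$. By \eqref{circle} and \eqref{tail}, including a flight that ends in killing,
\begin{equation}\label{duration}
\E(r_{n+1}\mid\text{past})\le\E\min(1,CL_n\langle T\rangle)\le CL_n^\beta.
\end{equation}
The expected total duration of the flights is therefore at most $C/Y_0$.

When we stop, $r\ge\delta$. If we never stop, infinitely many bounces occur in finite time, and the particle reaches $N$. In both cases $\sigma_\delta$ is at most the total duration. Thus the unrefreshed SBPS satisfies
\[
\E\sigma_\delta\le C/Y_0
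\]
from every state with $r<\delta$, $L>0$ and $\tau\le\tau_0$.

Finally, fix a position with $r<\delta$ and draw $v$ uniformly. The number $\rho_i$ is the length of the projection of the $i$th basis vector on the plane spanned by $e$ and $f$. This plane contains $v_{1:d}$, so $\rho_i\ge|v_i|$. With probability bounded below, uniformly in the position, we have $L>0$, $\tau\le0$ and $\min_{i\le d}|v_i|\ge c$. On this event $Y_0$ is bounded below. Since $\alpha<d-1$, Proposition~\ref{inv} and Lemma~\ref{crit}(b) complete the proof. \qed

\subsubsection{Proof of part (b)}

If $\nu<1$, then $j\le d<\alpha+1$ for every ergodic law, so $\gamma<0$ by Lemma~\ref{signs}. For some block length, therefore, $\E\mathsf Z_0\le-2$ on all of $\Xi$. As above, there are small $\beta\in(0,\min(1,\alpha/2))$ and $\delta>0$ such that the sphere chain satisfies
\[
\E L_+^\beta\le(1-\beta/2)L^\beta\qquad\text{for }L\le\delta.
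\]
Start at distance $r_0<\delta$ from $N$, with $L>0$ and $\tau<0$, and stop as in part (a). Then $\E\sum_nL_n^\beta\le Cr_0^\beta$, where the sum includes the last state before killing or at stopping.

By Markov's inequality and \eqref{duration}, the probability of ever stopping is $O(r_0^\beta)$. The expected total duration of the flights is also $O(r_0^\beta)$. So with probability $1-O(r_0^\beta)$, SBPS has infinitely many bounces before its first refreshment. For small $r_0$ these initial states form a nonempty open set. \qed

\end{document}
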